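# Certifying Differential Privacy in Continuous Data Release under Hidden Markov Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal correlations can make a stream of differentially private releases leak more than its budget suggests. Existing bounds on this leakage take a correlation model on trust. Cao, Yoshikawa, Xiao and Xiong asked how to find a set of models that contains the ground truth. We answer this question for mechanisms that act independently at each of $T$ time points, when the ground truth is any hidden Markov process with at most $m$ states. First, we prove a structure theorem. If the correlations among $O(\log(mT/\delta))$ time points are weak relative to the budget, they determine the law of the entire release up to error $\delta$. Second, we give a quasi-polynomial algorithm that reads independent sample trajectories and, with high probability, returns a budget ensuring approximate temporal privacy at level $\alpha\le1$ for all locations that are not too rare. Its soundness needs no mixing or stationarity. If the process mixes forward and backward in time $\tau$, the budget is $\Omega(\alpha/\tau)$. Third, for stationary processes and a fixed noise channel, we remove the dependence on $T$. Finally, we show that logarithmic order is necessary, that the bound $m$ cannot be dropped, and that quasi-polynomial time is necessary if sparse noisy parities are hard to learn.

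## 1 Introduction

Location counts and similar statistics are often published at every time point of a long period. A common safeguard is to make each publication $\epsilon$-differentially private ($\epsilon$-DP) [2], [3]. Because a person's locations are correlated, all publications together can reveal much more about one location than a single publication does. Cao et al. [1] named this effect *temporal privacy leakage* (TPL). They bounded it for a given Markov chain and chose $\epsilon$ accordingly.

Such a calibration can fail completely even when the chain fits the data very well.

**Example 1.** Let the locations be $\pm1$, and let the first location $X_1$ be uniform. Cut the remaining time into blocks of $j$ steps. Draw each block uniformly, subject to its product being $X_1$. Four hidden states suffice to generate this process. Any $j$ time points are independent, so a fitted Markov chain of order below $j$ shows no correlation, and the reported leakage is $\epsilon$. Now release each location by randomized response. A majority vote over the noisy block products recovers $X_1$ once there are about $(2/\epsilon)^{2j}$ blocks.

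Cao et al. noted this kind of risk. They left open how to find a set $\Theta$ of correlation models that contains the ground truth, or the adversary's knowledge, with high probability [1, Section 3.5]. The robustness bound of Song et al. [6] needs the truth to be close to a model in max-divergence, which a moderate sample cannot confirm. Learning the truth also looks infeasible, because hidden Markov processes can encode noisy parities [11].

Example 1 also suggests a way forward. When $j$ is much larger than $\log T$, the noise destroys the hidden constraint. Perhaps the curator needs to examine only correlations of low order. We study three questions.

- When do correlations of low order *determine* the leakage? (Section 3)
- How can a safe budget be *certified* from data? (Sections 4 and 5)
- What must any such certification *cost*? (Section 6)

### 1.1 Contributions

Our positive results assume independent users, mechanisms that act independently at each time, and a hidden Markov ground truth with at most $m$ states.

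First, we prove that low-order correlations control the whole release (Theorem 1). The hypothesis is a summability condition on the marginals of $2k$ time points. For budgets small relative to that condition, these marginals determine the joint law of a secret and all outputs, with error $mT\,2^{-\Omega(k)}$. Nothing further is assumed about higher orders, and the adversary is computationally unbounded. In particular, take a Markov chain with correlation time $\tau$ and a budget $\epsilon\le c/\tau$. Any guarantee computed from that chain transfers, with a small additive error, to every $m$-state ground truth with the same marginals of logarithmic order (Corollary 1).

Second, we construct the set $\Theta$ from independent sample trajectories, without fitting a model (Theorem 4). It contains the truth with high probability. The returned budget gives approximate temporal privacy under every member of $\Theta$, for locations above a chosen probability threshold. For processes with correlation time $\tau$, the budget is $\Omega(\alpha/\tau)$. This is the order that [1] obtains for a slowly switching symmetric two-state chain when that chain is taken on trust.

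Third, for stationary processes and a fixed noise channel, a certificate for one finite window covers a release of any length (Theorem 5).

Finally, we prove lower bounds (Theorem 6). Already for data that look independent, the order $\log(mT)/\log(2/\epsilon)$ is necessary. With no bound on $m$, exponentially many samples are needed. Under a standard assumption on sparse parities, quasi-polynomial time is needed even for $m=4$.

## 2 Preliminaries

### 2.1 Differential Privacy

**Definition 1 ($\epsilon$-DP [2]).** A mechanism $\mathcal M$ is $\epsilon$-DP if $\Pr(\mathcal M(D)\in E)\le e^\epsilon\Pr(\mathcal M(D')\in E)$ for all events $E$ and all databases $D,D'$ that differ in one user's value.

### 2.2 Problem Setting

At each time $t\in[T]=\{1,\dots,T\}$, every user occupies one of $n\ge2$ locations. As in [1], the curator applies an $\epsilon$-DP mechanism to the current database, with fresh randomness, and publishes the output $Y_t$. The mechanisms may differ over time but are fixed in advance. We call $Y=(Y_1,\dots,Y_T)$ a *per-step $\epsilon$-DP release*.

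Users are independent. The adversary knows all data except the victim's trajectory $X=(X_1,\dots,X_T)$, and knows the law of $X$. We call this law the *source* and write $\pi_t(a)=\Pr(X_t=a)$. Fix the other users' data. Then the $Y_t$ are independent given $X$, with laws $W_t(\cdot\mid X_t)$ satisfying $W_t(\cdot\mid a)\le e^\epsilon W_t(\cdot\mid b)$.

### 2.3 Privacy Leakage

**Definition 2.** A release satisfies $(\alpha,\delta,p)$-DP$_{\mathcal T}$ for a source if
$$\Pr(Y\in E\mid X_t=a)\le e^\alpha\Pr(Y\in E\mid X_t=b)+\delta$$
for all data of the other users, all $t$ and $E$, and all $a,b$ with $\pi_t(a),\pi_t(b)\ge p$.

Taking $\delta=0$ and $p\to0$ gives the $\alpha$-DP$_{\mathcal T}$ of [1]. We allow positive $\delta$ and $p$ because a sample says nothing about events too rare to occur in it.

**Table 1. Summary of notation.**

| Symbol | Meaning |
|---|---|
| $n,\ T,\ m$ | numbers of locations, time points and hidden states |
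| $2k$ | number of time points examined jointly |
| $R$ | weight per order in the summability condition |
| $\tau$ | correlation time |
| $\bar\epsilon$ | $e^\epsilon-1$ |

## 3 Analyzing Temporal Privacy Leakage

### 3.1 Sources with Hidden Correlations

**Definition 3 (Memory).** A source has *memory $m$* if it can be generated as follows. There are hidden variables $H_0,\dots,H_T$, each with at most $m$ values, and $H_0$ is constant. Given the past, the pair $(X_t,H_t)$ is drawn from a law that depends only on $t$ and $H_{t-1}$.

The transitions may change arbitrarily with time, and the process need not mix.

We record correlations in formal power series with one variable $z_{t,a}$ for each time and location. For an event $G$, put
$$M_G(z)=\mathbb E\Big[\mathbf 1_G\prod_{t=1}^T(1+z_{t,X_t})\Big],$$
and write $M$ when $G$ is the sure event. For a series $F=\sum_\beta F_\beta z^\beta$, let $F^{\le k}$ be its part of degree at most $k$, and let $\|F\|_R=\sum_\beta|F_\beta|R^{|\beta|}$. For $k\ge1$, define
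$$K=(\log M)^{\le2k},\qquad L_G=(M_G/M)^{\le k},\qquad L_{t,a}=L_{\{X_t=a\}}.$$

The coefficients of $K$ are normalized factorial cumulants. For example, if $s\ne t$, the coefficient of $z_{s,a}z_{t,b}$ is the covariance of the events $X_s=a$ and $X_t=b$. The polynomial $L_{t,a}$ is the Taylor expansion of a posterior probability, and its constant term is $\pi_t(a)$. Both depend only on marginals of at most $2k$ time points.

A monomial *spans* $t$ if it has a variable at some time $\le t$ and a variable at some time $\ge t$, possibly the same one. Put
$$S_t(R)=\sum_{\beta\text{ spans }t}|K_\beta|R^{|\beta|}.$$

**Definition 4.** Let $0<R\le1$. A source is *$(k,R)$-local* if $S_t(R)\le1$ for all $t$. It is *$(k,R,p)$-stable* if, in addition,
$$\|L_{t,a}-\pi_t(a)\|_R\le\pi_t(a)\quad\text{whenever }\pi_t(a)\ge p.$$

### 3.2 Low-Order Correlations Determine the Release

Fix a location $a_0$. Let $q_t=W_t(\cdot\mid a_0)$ and $q=\bigotimes_tq_t$, and put
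$$\xi_t(a,y)=\frac{dW_t(\cdot\mid a)}{dq_t}(y)-1 .$$
Then $|\xi_t|\le\bar\epsilon$, and $\xi_t(a,\cdot)$ has mean zero under $q_t$.

Given a series $F$, substitute $z_{t,a}=z_t\,\xi_t(a,y_t)$. For $A\subseteq[T]$, let $F[A](y)$ be the resulting coefficient of $\prod_{t\in A}z_t$, and set
$$\langle F\rangle=\sum_{A\subseteq[T]}F[A].$$
Thus $\langle M_G\rangle$ is the density of the measure $\Pr(G,\ Y\in\cdot)$ with respect to $q$.

**Theorem 1.** *Let the source have memory $m$ and be $(k,R)$-local. Suppose that*
$$\lambda:=14\bar\epsilon/R<1,\qquad \gamma:=50\,mT\lambda^{k/2}\le1.$$
*Let $G$ be the sure event or an event $\{X_t=a\}$. Then every per-step $\epsilon$-DP release satisfies*
$$\big\|\langle M_G\rangle-\langle e^KL_G\rangle\big\|_{L^1(q)}\le\gamma .$$

The function $\langle e^KL_G\rangle$ depends on the source only through its marginals of $2k$ time points. The hidden states enter only through the error $\gamma$.

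**Theorem 2.** *If the source in Theorem 1 is $(k,R,p)$-stable, then every per-step $\epsilon$-DP release satisfies $(\lambda/3,\ 3\gamma/p,\ p)$-DP$_{\mathcal T}$.*

The proof of Theorem 1 divides $M_G$ by $e^K$, which removes the visible correlations. Locality gives a Bessel inequality for the low-degree part of the quotient, uniformly in $T$. We then cut each high-degree term at the time when its degree first exceeds $k$. Only the hidden state and a bounded factor cross that cut, so the high-degree part satisfies a contracting recursion. All proofs are in the appendices.

### 3.3 Connection with Markov Chains

**Definition 5.** A source has *correlation time $\tau$*, a positive integer, if $X_t=\phi_t(V_t)$ for some functions $\phi_t$ and a finite Markov chain $V$ with the following property. Whenever $|s-t|\ge\tau$, the laws of $V_s$ given any two possible values of $V_t$ are within total variation distance $1/2$.

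The cases $s<t$ and $s>t$ correspond to the backward and forward correlations of [1]. The chain may be inhomogeneous.

**Theorem 3.** *Let the source have correlation time $\tau$, and let $R=1/(250\tau)$. For all $k$, $t$ and $a$,*
$$S_t(R)\le\tfrac12,\qquad\|L_{t,a}-\pi_t(a)\|_R\le\tfrac12\pi_t(a).$$

**Corollary 1 (Transfer).** *Let a model and a ground truth both have memory $m$ and agree on all marginals of at most $2k$ time points. Let the model have correlation time $\tau$. Suppose that $\lambda=3500\tau\bar\epsilon<1$ and $\gamma=50mT\lambda^{k/2}\le1$. If a per-step $\epsilon$-DP release satisfies $(\alpha,\delta,p)$-DP$_{\mathcal T}$ for the model, then it satisfies*
$$\big(\alpha,\ \delta+2(1+e^\alpha)\gamma/p,\ p\big)\text{-DP}_{\mathcal T}$$
*for the ground truth.*

*Proof.* The two sources have the same $K$, $L_{t,a}$ and $\pi_t$, so both are local by Theorem 3. By Theorem 1, their output laws given $X_t=a$ differ by at most $2\gamma/\pi_t(a)$ on every event. ∎

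### 3.4 Discussion

Corollary 1 applies to any method of bounding the model's leakage, including the recursion of [1]. The two trajectory laws themselves may be almost mutually singular, as in Example 1.

Our results concern budgets below a small multiple of $1/\tau$. We have not optimized the constants, and we do not claim that $\alpha/\tau$ is the largest safe budget when $\delta>0$.

## 4 Certifying Temporal Privacy Leakage

The curator has $N$ independent historical trajectories from the source. They are separate from the trajectories being protected. Given $\alpha,\delta,p\in(0,1]$, put
$$k=\left\lceil\frac{2\log(150mT/(p\delta))}{\log(2/\alpha)}\right\rceil,\qquad \eta=\frac{p}{100(4nT)^{2k}},\qquad \epsilon_\tau=\log\Big(1+\frac{\alpha}{7000\tau}\Big).$$

**Algorithm 1 (Certify a budget).**

1. Compute the empirical marginals of at most $2k$ time points, and from them $\hat\pi_t$, $\hat K$ and $\hat L_{t,a}$.
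2. For $\tau=1,\dots,T$, set $R=1/(250\tau)$ and test whether, for all $t$ and $a$,
$$\hat S_t(R)\le\tfrac34,\qquad\|\hat L_{t,a}-\hat\pi_t(a)\|_R\le\tfrac12\hat\pi_t(a)+\tfrac p{10}.$$
3. Return $\epsilon_\tau$ for the first $\tau$ that passes. If none passes, return $0$.

Let $\Theta$ be the set of sources with memory $m$ whose probabilities on at most $2k$ time points are all within $\eta$ of the empirical ones.

**Theorem 4.** *Let $\epsilon$ be the output of Algorithm 1.*

1. *Every per-step $\epsilon$-DP release satisfies $(\alpha,\delta,p)$-DP$_{\mathcal T}$ for every source in $\Theta$.*
2. *If the ground truth has memory $m$ and $N\ge\eta^{-2}\log\big(2(nT+1)^{2k}/\zeta\big)$, then it belongs to $\Theta$ with probability at least $1-\zeta$.*
3. *If some member of $\Theta$ has correlation time $\tau\le T$, then $\epsilon\ge\epsilon_\tau$.*

*The algorithm uses $N(nT)^{O(k)}$ arithmetic operations.*

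Suppose that $n$, $m$, $1/p$, $1/\delta$ and $1/\zeta$ are polynomial in $T$. Then the time and sample size are $T^{O(1+\log T/\log(2/\alpha))}$. Part 1 also covers every adversary whose belief has memory $m$ and fits the data to accuracy $\eta$.

## 5 Bounding Temporal Privacy Leakage over Unbounded Time

For a stationary source, one window suffices. A source indexed by $\mathbb Z$ has memory $m$ if it is generated as in Definition 3 by hidden variables $(H_t)_{t\in\mathbb Z}$, with no condition on $H_0$.

**Theorem 5.** *Let the source be stationary with memory $m$, and let its restriction to $w$ consecutive times be $(k,R,p)$-stable. Let the same $\epsilon$-DP channel $W$ be used at every time. Suppose that*
$$\lambda=14(e^{2\epsilon}-1)/R<1,\qquad\gamma=50mw\lambda^{k/2}\le1.$$
*Then, for every horizon, the release satisfies $(\lambda/3,\delta,p)$-DP$_{\mathcal T}$ with*
$$\delta=\frac3p\left(3\gamma+\frac{\sqrt{(\log m)/w}}{\tanh(\epsilon/2)}\right).$$

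Counts with identically distributed additive noise give such a channel once the known users are subtracted.

To use the theorem, fix a target $\tau$. Run Algorithm 1 with $\delta/6$ in place of $\delta$, on windows of length $w=\lceil C\tau^2\log(2m)/(\alpha p\delta)^2\rceil$, where $C$ is a large absolute constant. If the output is at least $\epsilon_\tau$, then half of it gives $(\alpha,\delta,p)$-DP$_{\mathcal T}$ for every horizon, with the confidence of Theorem 4.

## 6 Limits of Certification

Let the locations be $\pm1$. Randomized response reports each location correctly with probability $(1+\omega)/2$, where $\omega=\tanh(\epsilon/2)$. It is $\epsilon$-DP.

Call a source *exposed* if both values of $X_1$ have probability at least $1/3$, and $X_1$ can be guessed from the randomized responses with error at most $1/10$ given either value. This violates $(1,\frac12,\frac13)$-DP$_{\mathcal T}$.

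A *certifier* reads independent trajectories. It must accept the uniform source and reject every exposed source with memory $m$, each with probability at least $2/3$. For $\epsilon\le10^{-4}$, Algorithm 1 with $\alpha=7000\bar\epsilon$, $\delta=1/2$ and $p=1/3$ is a certifier if it accepts exactly when $\tau=1$ passes. It has $k=O(1+\log(mT)/\log(2/\epsilon))$.

**Theorem 6.** *There are absolute constants $c,C>0$ such that the following hold for $0<\epsilon\le1$, $m\ge4$ and $T\ge C\epsilon^{-2}\log m$.*

1. *(Order.) Some exposed source with memory $m$ is uniform on every $\lfloor c\log(mT)/\log(2/\epsilon)\rfloor$ time points.*
2. *(Samples.) If $m\ge100$, every certifier needs at least $\sqrt m/2$ trajectories. With no memory bound, it needs $e^{\Omega(\epsilon^2T)}$.*
3. *(Time.) Let $T\ge1+(\ell+1)\lceil20\omega^{-2j-2}\rceil$. A certifier for $m=4$ solves the following problem with overhead polynomial in $T$. Distinguish uniform samples from samples $(x,\ \sigma\prod_{i\in A}x_i)$, where $x\in\{\pm1\}^\ell$ is uniform, $A$ is an unknown set of size $j$, and $\sigma$ is an independent sign of mean $1/2$.*
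4. *(Mechanisms.) Some source with memory $4$ is uniform on every $\lfloor c\epsilon T\rfloor$ time points, yet an event-level $\epsilon$-DP mechanism that reads the whole stream reveals $X_1$ with error at most $1/10$.*

The problem in part 3 is sparse parity with noise. For $j=O(\log\ell)$, it is conjectured to need time $\ell^{\Omega(j)}$; see [21] for algorithms. Taking $\ell\approx\sqrt T$, the conjecture implies that certification needs time $T^{\Omega(\log T/\log(2/\epsilon))}$. For $m$ polynomial in $T$, this matches Algorithm 1 up to the constant in the exponent. We do not have a matching lower bound on the sample size. Part 4 shows that the per-step setting of [1] is essential to Theorem 1.

## 7 Related Work

Kifer and Machanavajjhala showed that inferential privacy requires assumptions about the data [4], and they introduced Pufferfish to state such assumptions [5]. Cao et al. [1], Song et al. [6], Ghosh and Kleinberg [7] and Chakrabarti et al. [8] bound leakage for a given model or class. Bai et al. [9] study composition and allow prescribed uncertainty around a fitted prior. Gupta et al. [10] privately learn a chain from data assumed to be Markov. To our knowledge, no earlier work certifies leakage from low-order statistics against all hidden Markov ground truths. Asking a test to verify only what a guarantee needs is in the spirit of testable learning [17].

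The closest mathematical work shows that bounded independence plus noise fools small-space *tests* [12], [13]. Cutting a term when its degree first exceeds $k$ is the idea of Forbes and Kelley [13]. In our setting the *source* has bounded memory and the test is arbitrary. The reference law is also correlated, and is known only through low-order cumulants. Corollary 1 is a statistical analogue of the low-degree conjecture [14] for such sources under heavy noise. Error-correcting codes refute statements of this kind for general sources [15].

We also use several known tools. The coefficients in Lemma 3 are Appell polynomials [19]. Lemma 1 is Dobrushin's induction for polymer models [20]. Theorem 5 adapts the information argument of Sharan et al. [18]. The constructions in Theorem 6 follow the parity sources of Mossel and Roch [11] and the pseudorandom codes of Christ and Gunn [16].

## 8 Conclusions

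For per-step releases with small budgets and hidden Markov ground truths, weak correlations of logarithmic order suffice to control temporal privacy leakage. A curator can therefore certify a budget from data, given a bound on the number of hidden states, without learning the model. It remains open whether polynomially many samples suffice at the same running time, and whether the analysis extends to budgets near $1/\sqrt\tau$.

## Appendix A: Proof of Theorem 1

We use two facts about the coefficients $F[A]$. First,
$$(FF')[S]=\sum_{A\subseteq S}F[A]\,F'[S\setminus A].$$
Second, $F[A]$ depends only on $(y_t)_{t\in A}$ and has mean zero in each of these coordinates. Hence the functions $F[A]$ are orthogonal in $L^2(q)$.

For functions $u_t$ from locations to $[-1,1]$, let $F^u$ be the series in $z_1,\dots,z_T$ obtained by substituting $z_{t,a}=z_tu_t(a)$. For such a series $f$, put
$$|f|_\rho^2=\sum_\beta|f_\beta|^2\rho^{2|\beta|}.$$
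If $f$ is entire, this is the mean of $|f|^2$ when the $z_t$ are independent and uniform on the complex circle of radius $\rho$. We use the radii $\rho=2\bar\epsilon$ and $\rho_0=R/7$, so that $\rho/\rho_0=\lambda$.

### A.1 From coefficients to output laws

For $c\in\{1,2\}$ and $B\subseteq[T]$, put $Z^c_B=\sum_{S\subseteq B}c^{|S|}\,e^K[S]$.

**Lemma 1.** *For $t\in B$, we have $Z^c_B\ge\frac12Z^c_{B\setminus\{t\}}>0$. Moreover, $\mathbb E_qZ^c_B=1$.*

*Proof.* The coefficient $e^K[S]$ is the sum, over partitions of $S$, of the products of $K[\cdot]$ over the parts. Separating the part that contains $t$ gives
$$Z^c_B=Z^c_{B\setminus\{t\}}+\sum_{S:\ t\in S\subseteq B}c^{|S|}K[S]\,Z^c_{B\setminus S}.$$
By induction on $|B|$, we have $0<Z^c_{B\setminus S}\le2^{|S|-1}Z^c_{B\setminus\{t\}}$. So the sum has absolute value at most $\frac12S_t(4\bar\epsilon)Z^c_{B\setminus\{t\}}$. Since $4\bar\epsilon\le R$, locality gives the inequality. The mean is $1$ because every term with $S\ne\emptyset$ has mean zero. ∎

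**Lemma 2.** *For every series $F$, we have $\|\langle e^KF\rangle\|_{L^1(q)}\le\sup_u|F^u|_\rho$.*

*Proof.* Let $B$ be a uniformly random subset of $[T]$. For disjoint $A$ and $S$, the event $A\subseteq B,\ S\subseteq B^c$ has probability $2^{-|A|-|S|}$. Hence
$$\langle e^KF\rangle=\mathbb E_B\Big[Z^2_{B^c}\sum_{A\subseteq B}2^{|A|}F[A]\Big],$$
where $Z^2$ denotes the case $c=2$. The two factors depend on disjoint coordinates, and the first is positive with mean $1$. By orthogonality, the $L^1$ norm is at most $\big(\mathbb E_q\sum_A4^{|A|}F[A]^2\big)^{1/2}$. For each $y$, the sum is at most $|F^u|^2_\rho$ with $u_t(a)=\xi_t(a,y_t)/\bar\epsilon$. ∎

### A.2 A Bessel inequality

Fix $u$ and put $U_t=u_t(X_t)$. Let $K_{r,t}$ be $K^u$ with the variables outside $(r,t]$ set to zero. Define the random entire function
$$\mathcal E_{r,t}(z)=e^{-K_{r,t}(z)}\prod_{r<s\le t}(1+z_sU_s).$$

**Lemma 3.** *For every event $B$, which may involve hidden states,*
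$$\big|\,\mathbb E[\mathbf 1_B\,\mathcal E_{r,t}]^{\le k}\big|_{\rho_0}\le\sqrt{2\Pr(B)}.$$

*Proof.* Write $\mathcal E_{r,t}=\sum_\beta A_\beta z^\beta$, with real random coefficients $A_\beta$. For $s\in(r,t]$, put
$$v_{s,a}=(z_s+z'_s)u_s(a)+z_sz'_su_s(a)^2,$$
and put $v_{s,a}=0$ for other $s$. Then
$$\mathbb E[\mathcal E_{r,t}(z)\,\mathcal E_{r,t}(z')]=M(v)\,e^{-K_{r,t}(z)-K_{r,t}(z')}.$$
Through total degree $2k$, this series agrees with $e^D$, where
$$D=K(v)-K_{r,t}(z)-K_{r,t}(z').$$
The polynomial $D$ consists of those monomials of $K(v)$ that contain both a $z$ variable and a $z'$ variable.

Each $v_{s,a}$ satisfies $\|v_{s,a}\|_{R/3}\le R$. By locality, the monomials of $D$ that contain a given $z_s$ have total $\|\cdot\|_{R/3}$ norm at most $1$.

Fix $\beta$. Only monomials of $D$ whose $z$ variables all occur in $z^\beta$ can contribute to a term $z^\beta z'^{\beta'}$ of $e^D$. Their total norm is at most $|\beta|$. Therefore
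$$\sum_{\beta'}\big|(e^D)_{\beta,\beta'}\big|\,(R/3)^{|\beta|+|\beta'|}\le e^{|\beta|}.$$

For $j\le k$, the symmetric Gram matrix $(\mathbb E A_\beta A_{\beta'})_{|\beta|=|\beta'|=j}$ thus has absolute row sums at most $(9e/R^2)^j$. Its operator norm obeys the same bound. By duality,
$$\sum_{|\beta|=j}\big(\mathbb E[\mathbf 1_BA_\beta]\big)^2\le(9e/R^2)^j\Pr(B).$$
Multiply by $\rho_0^{2j}$ and sum over $j\le k$, using $9e/49<1/2$. ∎

### A.3 The high-degree part

If $G=\{X_t=a\}$, store its indicator in the hidden state from time $t$ on. There are now at most $2m$ hidden states, and $H_T$ determines $G$. Put
$$\theta=30T\sqrt m\,\lambda^k,\qquad\kappa=2mT\theta.$$
Then $\sqrt\kappa\le\gamma/6$. In particular, $\kappa\le1$ and $\theta\le1/4$.

Write $\mu_t(h)=\Pr(H_t=h)$, and call $h$ *common* at time $t$ if $\mu_t(h)\ge\theta$. Let $\mathcal A_{r,t}$ be the event that $H_s$ is common for all $s\in(r,t]$. Let $\mathcal A=\mathcal A_{0,T}$. A union bound gives $\Pr(\mathcal A^c)\le\kappa$.

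**Lemma 4.** *The series $\Psi=e^{-K}M_{G\cap\mathcal A}$ satisfies $|(\Psi-\Psi^{\le k})^u|_\rho\le\sqrt{8\theta}$.*

*Proof.* For a common state $h$ at time $r$, define
$$\Psi_{r,h}=\mathbb E\big[\mathbf 1_{G\cap\mathcal A_{r,T}}\,\mathcal E_{r,T}\mid H_r=h\big].$$
For $r=0$, this is $\Psi^u$. Let $\Gamma$ be the maximum of $|\Psi_{r,h}|_\rho$ over all such $r$ and $h$. It is finite.

Fix $r$ and $h$. For $t\ge r$, put
$$f_t(h')=\mathbb E\big[\mathbf 1_{\mathcal A_{r,t}}\mathbf 1_{H_t=h'}\,\mathcal E_{r,t}\mid H_r=h\big].$$
For $r\le s\le t$, define a linear operator on families of series by
$$(\mathcal P_{s,t}\varphi)(h'')=e^{K_{r,s}-K_{r,t}}\sum_{h'}\varphi(h')\,\mathbb E\Big[\mathbf 1_{\mathcal A_{s,t}}\mathbf 1_{H_t=h''}\prod_{s<i\le t}(1+z_iU_i)\ \Big|\ H_s=h'\Big].$$
By the Markov property, these operators compose, and $f_t=\mathcal P_{s,t}f_s$. They never lower degrees. Hence
$$g_t:=\mathcal P_{t-1,t}f_{t-1}^{\le k}-f_t^{\le k}$$
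is the part of $\mathcal P_{t-1,t}f_{t-1}^{\le k}$ of degree greater than $k$. Since $f_r$ is constant in $z$, telescoping gives
$$f_T-f_T^{\le k}=\sum_{t=r+1}^T\mathcal P_{t,T}\,g_t.\tag{1}$$

*Size of $g_t$.* Lemma 3 and Cauchy–Schwarz give
$$\sum_{h'}|f_{t-1}^{\le k}(h')|_{\rho_0}\le\sum_{h'}\frac{\sqrt{2\Pr(H_r=h,\ H_{t-1}=h')}}{\mu_r(h)}\le2\sqrt{\frac m{\mu_r(h)}}.$$
Every monomial of $K_{r,t}-K_{r,t-1}$ contains $z_t$. By locality, this polynomial has modulus at most $1$ on the torus of radius $\rho_0$. So $\mathcal P_{t-1,t}$ increases the sum of norms by a factor of at most $e(1+\rho_0)\le2e$. Keeping only degrees above $k$ and shrinking the radius to $\rho$ gives
$$\sum_{h'}|g_t(h')|_\rho\le4e\,\lambda^k\sqrt{m/\mu_r(h)}.\tag{2}$$

*Propagation of $g_t$.* Sum (1) over the final states for which $G$ holds. The term with index $t$ becomes
$$e^{K_{r,t}+K_{t,T}-K_{r,T}}\sum_{h'\text{ common}}g_t(h')\,\Psi_{t,h'}.$$
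Every monomial in the exponent spans $t$, so the first factor has modulus at most $e$ on the torus of radius $\rho$. The functions $g_t(h')$ and $\Psi_{t,h'}$ use disjoint variables, so their norms multiply. Since $4e^2<30$, inequality (2) yields
$$|\Psi_{r,h}-\Psi_{r,h}^{\le k}|_\rho\le\theta\,\Gamma/\sqrt{\mu_r(h)}.\tag{3}$$

*Closing the recursion.* Lemma 3 also gives $|\Psi_{r,h}^{\le k}|_\rho\le\sqrt{2/\mu_r(h)}$. As $\mu_r(h)\ge\theta$, we obtain
$$\Gamma\le\sqrt{2/\theta}+\sqrt\theta\,\Gamma.$$
Since $\theta\le1/4$, this implies $\Gamma\le\sqrt{8/\theta}$. Now apply (3) with $r=0$, where $\mu_0(h)=1$. ∎

### A.4 Conclusion

The series $M$ and $e^K$ agree through degree $2k$, so $L_G=(e^{-K}M_G)^{\le k}$. Therefore
$$M_G-e^KL_G=M_{G\setminus\mathcal A}+e^K(\Psi-\Psi^{\le k})-e^K\big(e^{-K}M_{G\setminus\mathcal A}\big)^{\le k}.$$
Apply $\langle\cdot\rangle$ and take $L^1(q)$ norms.

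- The first term contributes $\Pr(G\setminus\mathcal A)\le\kappa$.
- The second contributes at most $\sqrt{8\theta}\le2\sqrt\kappa$, by Lemmas 2 and 4.
- The third contributes at most $\sqrt{2\kappa}$, by Lemmas 2 and 3.

The total is at most $6\sqrt\kappa\le\gamma$. ∎

## Appendix B: Proof of Theorem 2

By Lemma 1, $Z=\langle e^K\rangle=Z^1_{[T]}$ is a probability density, and $0<Z^1_{A^c}\le2^{|A|}Z$. Let $\pi=\pi_t(a)\ge p$ and $J=L_{t,a}-\pi$. Since $J$ has no constant term,
$$\big|\langle e^KL_{t,a}\rangle-\pi Z\big|=\Big|\sum_AJ[A]\,Z^1_{A^c}\Big|\le\|J\|_{2\bar\epsilon}\,Z\le\frac{2\bar\epsilon}{R}\,\pi Z=\frac\lambda7\,\pi Z.\tag{4}$$
Write $Z(E)=\int_EZ\,dq$. Theorem 1 gives
$$(1-\lambda/7)Z(E)-\gamma/p\ \le\ \Pr(Y\in E\mid X_t=a)\ \le\ (1+\lambda/7)Z(E)+\gamma/p.$$
Use the upper bound for $a$ and the lower bound for $b$. The result follows from $(1+\lambda/7)/(1-\lambda/7)\le e^{\lambda/3}\le2$. ∎

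## Appendix C: Proof of Theorem 3

Identifying variables at the same time does not increase the norms. Conditioning on $X_t=a$ averages over values of $V_t$. So we may assume $X=V$, and we discard states of probability zero. We bound the untruncated series.

Let $b=2^{1/(3\tau)}$, so that $1/(b-1)\le4.33\tau$. For $s>t$, put
$$C_{t,s}(x,y)=\Pr(X_s=y\mid X_t=x)-\pi_s(y).$$
Total variation contraction coefficients are submultiplicative, so
$$\sum_y|C_{t,s}(x,y)|\le2\cdot2^{-\lfloor(s-t)/\tau\rfloor}\le4b^{-3(s-t)}.$$

Define
$$M_{\ge t}=\mathbb E\prod_{s\ge t}(1+z_{s,X_s}),\qquad F_{t,x}=\mathbb E\Big[\prod_{s>t}(1+z_{s,X_s})\ \Big|\ X_t=x\Big].$$
Put $f_{t,x}=F_{t,x}/M_{\ge t+1}-1$ and $Q_t=M_{\ge t}/M_{\ge t+1}$. Sorting monomials by their earliest variable gives
$$F_{t,x}-M_{\ge t+1}=\sum_{s>t}\sum_yC_{t,s}(x,y)\,z_{s,y}\,F_{s,y}.$$
Consequently,
$$Q_t=1+\sum_x\pi_t(x)\,z_{t,x}(1+f_{t,x}),$$
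$$f_{t,x}=\sum_{s>t}\sum_yC_{t,s}(x,y)\,z_{s,y}(1+f_{s,y})\prod_{i=t+1}^sQ_i^{-1}.\tag{5}$$

For series in the variables at times $\ge t$, let $\|\cdot\|_{(t)}$ be the norm $\|\cdot\|_R$ with an extra weight $b^{s-t}$ on each monomial whose latest time is $s$. Constants have weight $1$. This norm is submultiplicative.

We show by backward induction that $\|f_{t,x}\|_{(t)}\le1/12$. For $t=T$, we have $f_{t,x}=0$. If the claim holds at all times $i>t$, then
$$\|Q_i-1\|_{(i)}\le2R,\qquad\|Q_i^{-1}\|_{(i)}\le(1-2R)^{-1}\le b.$$
In the term of (5) with index $s$, each factor is measured from a time at most $s$. So the extra weight of a product of monomials is at most $b^{s-t}$ times the product of their own extra weights. Hence
$$\|f_{t,x}\|_{(t)}\le\sum_{g\ge1}4b^{-3g}\cdot R\cdot\tfrac{13}{12}\cdot b^g\cdot b^g=\frac{13R}{3(b-1)}\le\frac1{12}.$$

Next, $\log M=\sum_i\log Q_i$. Every monomial of $\log Q_i$ has earliest time $i$, and $\|\log Q_i\|_{(i)}\le3R$. Thus
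$$S_t(R)\le\sum_{i\le t}3R\,b^{-(t-i)}\le18\tau R<\tfrac12.$$

The reversed chain satisfies the same hypothesis, which gives series $f^B_{t,x}$ for the past with $\|f^B_{t,x}\|_R\le1/12$. Put
$$1+g_x=(1+z_{t,x})(1+f_{t,x})(1+f^B_{t,x}),\qquad\bar g=\sum_x\pi_t(x)g_x.$$
Both $g_x$ and $\bar g$ have norm at most $0.18$. The past and future are independent given $X_t$, so
$$\frac{M_{\{X_t=x\}}}{\pi_t(x)M}-1=\frac{g_x-\bar g}{1+\bar g}.$$
The right side has norm at most $0.36/0.82<1/2$. ∎

## Appendix D: Proof of Theorem 4

Take a source in $\Theta$, and let $r_0=1/(4nT)$. Work modulo terms of degree above $2k$, with the submultiplicative norm $\|\cdot\|_{r_0}$. Since $(1+nr_0)^T\le1.3$,
$$\|M-1\|\le0.3,\qquad\|\hat M-1\|\le0.3,\qquad\|\hat M-M\|\le0.3\eta.$$
The series for the logarithm gives $\|\hat K-K\|\le0.3\eta/0.7\le\eta$.

For $G=\{X_t=a\}$, work modulo terms of degree above $k$. Then $\|M_G\|\le1.3$ and $\|\hat M_G-M_G\|\le1.3\eta$. Hence
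$$\|\hat L_G-L_G\|\le\frac{1.3\eta}{0.7}+\frac{1.3\cdot0.3\eta}{0.7^2}\le3\eta.$$

Passing to any radius $R\le1$ multiplies these bounds by at most $r_0^{-2k}$. So
$$|\hat S_t(R)-S_t(R)|\le\tfrac1{100},\qquad\|\hat L_{t,a}-L_{t,a}\|_R\le\tfrac{3p}{100},\qquad|\hat\pi_t(a)-\pi_t(a)|\le\tfrac p{100}.\tag{6}$$

*Part 1.* The output $0$ is trivially safe. If $\tau$ passes, then (6) shows that the source is $(k,R,p)$-stable. At the budget $\epsilon_\tau$, we have $\lambda=\alpha/2$, and the choice of $k$ gives $\gamma\le p\delta/3$. Apply Theorem 2.

*Part 2.* There are at most $(nT+1)^{2k}$ probabilities to estimate. Apply Hoeffding's inequality and a union bound.

*Part 3.* By Theorem 3 and (6), the value $\tau$ passes.

All computations use polynomials with at most $(nT+1)^{2k}$ coefficients, which gives the operation count. ∎

## Appendix E: Proof of Theorem 5

Extend the release to all of $\mathbb Z$. Fix a location $a$ with probability $\pi\ge p$. Let $Y'_1,\dots,Y'_w$ be additional independent $\epsilon$-DP randomized responses to the bits $\mathbf 1_{X_s=a}$. Let $O$ denote the releases outside $[w]$.

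Given $(H_0,H_w)$, the inside and outside of the window are independent. By the chain rule for mutual information,
$$\sum_{t=1}^wI(Y'_t;\,O\mid Y_{[w]},Y'_{<t})\le2\log m.$$
Choose $t$ whose term is at most $2(\log m)/w$, and put $\tilde Y=(Y_{[w]},Y'_{<t})$. The conditional law of $Y'_t$ is an affine function of the conditional probability of $X_t=a$, with slope $\tanh(\epsilon/2)$. Pinsker's inequality therefore gives
$$\mathbb E\big|\Pr(X_t=a\mid\tilde Y,O)-\Pr(X_t=a\mid\tilde Y)\big|\le\nu:=\frac{\sqrt{(\log m)/w}}{\tanh(\epsilon/2)}.$$

Let $\psi(x)=(|x-\pi|-\lambda\pi/7)_+$. The vector $\tilde Y$ is a per-step $2\epsilon$-DP release on the window. Apply Theorem 1 to $\{X_t=a\}$ and to the sure event, and use (4). This gives
$$\mathbb E\,\psi\big(\Pr(X_t=a\mid\tilde Y)\big)\le\gamma+\pi(1+\lambda/7)\gamma\le3\gamma.$$
The function $\psi$ is $1$-Lipschitz and convex. Adding $O$ and then discarding $Y'$ yields
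$$\mathbb E\,\psi\big(\Pr(X_t=a\mid Y)\big)\le3\gamma+\nu.$$
By stationarity, this holds for every $t$. So every event $E$ of the release satisfies
$$\big|\Pr(E\mid X_t=a)-\Pr(E)\big|\le\tfrac\lambda7\Pr(E)+(3\gamma+\nu)/p.$$
Conclude as in Appendix B. ∎

## Appendix F: Proof of Theorem 6

We have $\omega\ge\epsilon/3$. In each construction, unused times are filled with independent uniform signs.

**Parity sources.** Use Example 1 with $B$ blocks of length $j$. The hidden state stores $X_1$ and the running product. Every nonempty product of coordinates with nonzero mean has at least $j+1$ factors, so any $j$ coordinates are uniform. Given $X_1$, the noisy block products are independent with mean $\omega^jX_1$. By Hoeffding's inequality, majority vote errs with probability at most $\exp(-B\omega^{2j}/2)$. The source is therefore exposed when $B=\lceil5\omega^{-2j}\rceil$.

**Code sources.** Consider a random list of at most $m$ words in $\{\pm1\}^\ell$, such that the coordinatewise product of any two entries is uniform. The source picks an entry uniformly, so it has memory $m$.

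The inner product of the release with the true entry has mean $\omega\ell$. For any other entry, it is a sum of $\ell$ independent uniform signs. Each inner product falls on the wrong side of $\omega\ell/2$ with probability at most $e^{-\omega^2\ell/8}$.

For $\ell\ge\ell_0:=\lceil8\omega^{-2}\log(1000m)\rceil$, the average decoding error is thus at most $10^{-3}$. With probability at least $0.97$, the list has decoding error at most $1/30$. Such a source is exposed if both values of $X_1$ have probability at least $1/3$. For large $C$, we have $\ell_0\le T$.

*Part 1.* The parity source fits into $T$ steps with $j=\max\{1,\lfloor c'\log T/\log(2/\epsilon)\rfloor\}$, for a small constant $c'$.

Next let $d=\lfloor\log_2m\rfloor$, and choose $g_1,\dots,g_{\ell_0}\in\mathbb F_2^d$ independently and uniformly. List the words $((-1)^{g_i\cdot h})_i$ for $h\in\mathbb F_2^d$. Suppose that $j=\lfloor c'd/\log(2/\epsilon)\rfloor\ge1$. For small $c'$, the probability that some $j$ of the vectors are linearly dependent is at most
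$$(e\ell_0/j)^j\,2^{-d}\le1/2.$$
Hence some choice gives an exposed source in which any $j$ coordinates are uniform. The better of the two constructions proves the claim.

*Part 2.* List $m$ independent uniform words of length $T$. For $m\ge100$, both values of $X_1$ have frequency at least $1/3$ with probability at least $0.98$. So the source is exposed with probability at least $0.95$.

Unless an entry is drawn twice, $N$ samples from the random list are independent uniform trajectories. A certifier must therefore satisfy
$$\tfrac23-\tfrac{N^2}{2m}\le\tfrac13+0.05,$$
which gives $N\ge\sqrt m/2$. For the last claim, take $m=e^{\Theta(\epsilon^2T)}$.

*Part 3.* Build each trajectory from a uniform sign $X_1$ followed by $B=\lceil20\omega^{-2j-2}\rceil$ fresh samples, with the last bit of each sample multiplied by $X_1$. Uniform samples give the uniform source.

Parity samples give a source with memory $4$. An adversary who knows $A$ multiplies the $j+1$ relevant noisy bits in each block. The product has conditional mean $\frac12\omega^{j+1}X_1$, so majority vote errs with probability at most $e^{-5/2}<1/10$. This source is exposed, and the certifier separates the two cases.

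*Part 4.* Use the parity source with $B=\lceil4/\epsilon\rceil$ and $j=\lfloor(T-1)/B\rfloor$. Changing one location changes the sum of the block products by at most $2$. Releasing this sum with Laplace noise of scale $2/\epsilon$ is therefore $\epsilon$-DP at event level. The sum equals $BX_1$, so the sign of the output is wrong with probability $\frac12e^{-B\epsilon/2}<1/10$. ∎
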